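\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{result}{Result}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{claim}[lemma]{Claim}
\newtheorem{definition}[lemma]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\En}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}

\title{The Complexity of Graph De-sparsification:\\ An Accuracy Threshold at $1/\polylog(n)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparsification turns a simple graph into a weighted one, and many algorithms lose their guarantees in the exchange. De-sparsification, introduced by Assadi, Khanna and Putterman, asks to reverse this step: given only a sparsifier of an unknown simple graph, find some simple graph that still approximates it. They solved the problem for the output of particular sketching and streaming algorithms, and for spectral sparsifiers of well-connected graphs.

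We show that the general spectral problem has an accuracy threshold at $1/\polylog(n)$. On one side, every $(1\pm\eps)$-spectral sparsifier of every simple graph can be de-sparsified in polynomial time with error $O(\eps^{1/26}\sqrt{\log n})$. On the other, there is an absolute constant $\delta>0$ such that reaching error $\delta$ is NP-hard for every constant $\eps>0$, and quasi-NP-hard for $\eps=(\log n)^{-c}$ with $c<1/4$. The algorithm rests on a rigidity property: a spectral approximation nearly determines the edges of large effective resistance, which are the edges that sampling cannot round.

For cut sparsifiers, Assadi, Khanna and Putterman expected the problem to be intractable. We confirm this at constant accuracy. Using the recent hardness of uniform sparsest cut, we show that no constant approximation factor can be reached in polynomial time from a $(1\pm\eps)$-cut sparsifier, for any constant $\eps>0$, unless NP has randomized quasi-polynomial time algorithms.
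\end{abstract}

\section{Introduction}

Every graph has a sparse weighted graph that approximates all of its cuts~\cite{BK96}, and even its whole Laplacian quadratic form~\cite{ST11,BSS12}. The weights can be costly. Correlation clustering, for example, has constant-factor approximations on simple graphs, while only a logarithmic factor is known for weighted instances. Assadi, Khanna and Putterman~\cite{AKP25} proposed to remove the weights again, and used this idea to match the best classical approximation ratio in several sublinear models. Their work raises a basic question.

\begin{quote}
\emph{Given only a sparsifier $H$ of an unknown simple graph $G$, can one efficiently find a simple graph that approximates $G$?}
\end{quote}

A solution always exists, namely $G$ itself, so the question is purely computational. As in~\cite{AKP25}, a sparsifier need not be a subgraph, and the number of edges of $G$ is part of the input.

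\subsection{De-sparsifying Spectral Sparsifiers}

The algorithms of~\cite{AKP25} find a graph with weights in $[0,1]$ by convex programming and then sample its edges. Sampling is accurate only for edges of small effective resistance. They therefore either assume that $G$ is well connected, or design the compression so that it stores the remaining edges of $G$ exactly. An arbitrary sparsifier supplies no such list of edges. Our first result shows that none is needed.

\begin{result}\label{res:alg}
Given any $(1\pm\eps)$-spectral sparsifier of any simple graph $G$ on $n$ vertices, one can find in randomized polynomial time a simple graph with as many edges as $G$ that is a $(1\pm\delta)$-spectral sparsifier of $G$, where $\delta=O(\eps^{1/26}\sqrt{\log n})$.
\end{result}

One might expect the factor $\sqrt{\log n}$ to be an artifact of random sampling, especially now that the Kadison--Singer theorem is algorithmic~\cite{EJ26}. In fact some power of $\log n$ is necessary.

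\begin{result}\label{res:spec}
There is an absolute constant $\delta>0$ for which the following task is NP-hard for every constant $\eps>0$: given a $(1\pm\eps)$-spectral sparsifier of a simple graph $G$, find a simple $(1\pm\delta)$-spectral sparsifier of $G$. For $\eps=(\log n)^{-c}$ with any constant $c<1/4$, the task is NP-hard under quasi-polynomial time reductions.
\end{result}

Thus the input accuracy needed for a small constant output error is $(\log n)^{-\Theta(1)}$. Our bounds place the exponent between $1/4$ and $13$, and we have not tried to optimize either.

\subsection{De-sparsifying Cut Sparsifiers}

The question was originally posed for cut sparsifiers. It is left open in~\cite{AKP25}, whose authors expected a negative answer because exactly verifying a cut sparsifier is NP-hard. That evidence leaves two gaps: a search algorithm need not verify its output, and it may lose accuracy. We close both when $\eps$ is constant.

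\begin{result}\label{res:cut}
Fix any constants $\eps>0$ and $C\ge 1$. Unless NP has randomized quasi-polynomial time algorithms, no polynomial-time algorithm turns a $(1\pm\eps)$-cut sparsifier of a simple graph $G$ into a simple graph whose cuts are within a factor $C$ of those of $G$. This holds even if $G$ has minimum cut at least $\sqrt n$.
\end{result}

Result~\ref{res:cut} is a reduction from constant-gap uniform sparsest cut, whose NP-hardness is the main theorem of a recent preprint~\cite{Ope26}. Results~\ref{res:alg} and~\ref{res:spec} do not use that preprint.

\subsection{Implications}

By Result~\ref{res:alg}, de-sparsification is pure post-processing at accuracy $1/\polylog(n)$, where sparsifiers still have near-linear size. Any algorithm, in any model, that outputs such a spectral sparsifier and counts the edges can be followed by it. In particular, the separate constructions of~\cite{AKP25} for linear sketches and for deterministic streams can be replaced by black-box calls to a sparsification algorithm, at a polylogarithmic cost in space.

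The hardness results show that the hypotheses in the general de-sparsification theorem of~\cite[Result~3]{AKP25} are needed at constant accuracy. In its spectral part, the bound on effective resistances cannot be dropped. In its cut part, the input cannot be weakened from a spectral sparsifier to a cut sparsifier.

\subsection{Our Techniques}

For Result~\ref{res:alg}, call a pair of vertices \emph{long} if its effective resistance is too large for sampling. We first discard every pair that cannot have weight one in a fractional solution. The surviving long pairs form tight blocks, and we can compute exactly how many edges of $G$ each block contains. Choosing that many pairs arbitrarily is not enough, since small errors in different blocks can add up.

The main step is a rigidity lemma. For any function on the vertices, it says that in most blocks the differences across the edges of $G$ nearly match those seen by the fractional solution. We prove it by testing the spectral approximation against Lipschitz bump functions of electrical potentials. The lemma lets us choose good edges for any one function, and a local search with a matrix exponential potential then chooses edges that are good for all functions at once.

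The rigidity lemma bounds the errors at each scale separately, and summing over scales loses a logarithm. Result~\ref{res:spec} exploits this loss. We build a recursive series-parallel network in which the same electrical energy passes through many levels, and attach copies of a constraint satisfaction instance at every level. Violated constraints cause a small error at each level, and these errors accumulate.

For Result~\ref{res:cut}, we take a product of $r$ sparsest cut instances, exactly one of which has a sparse cut. Heavy edges force the output to spread over nearly the whole product. By an entropy bound, it can then avoid spreading in at most half of the coordinates, and the sparse instance is essentially confined to these. Repeatedly halving a list of candidates solves Unique-SAT.

\subsection{Related Work}

The convex program for fractional solutions and the final sampling step are from~\cite{AKP25}, building on~\cite{SS11}. Hardt, Srivastava and Tulsiani~\cite{HST12} studied when dense approximations of a graph exist. Two-sided spectral rounding based on~\cite{MSS15}, including its use in network design~\cite{LZ20} and its recent algorithmic versions such as~\cite{EJ26}, has error governed by the largest leverage score. Result~\ref{res:alg} has no such dependence. Its analogue for general vectors is NP-hard even when an exact solution exists, by a theorem of Spielman and Zhang~\cite{SZ22}.

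Several of our tools are borrowed. Set splitting is also the source problem in the discrepancy lower bounds of~\cite{CNN11,SZ22}, and our recursive network is modeled on the diamond graphs of metric embedding theory~\cite{GNRS04}. The potential function is that of matrix multiplicative weights~\cite{AK16}. The last reduction uses flow-based cut improvement~\cite{AL08} and a list-pruning argument in the style of membership comparability~\cite{Siv99}.

\section{Preliminaries}

\paragraph{Notation.} A weighted graph $X$ is a vector of nonnegative weights $X_e$ indexed by pairs of vertices. It is \emph{simple} if all weights lie in $\{0,1\}$, in which case we identify it with its edge set. We write $L_X$ for its Laplacian, $\cut_X(S)$ for the weight of a cut, and $X(P)$ for the total weight of a set $P$ of pairs. For functions $f,g$ from the vertices to a Euclidean space, let
\[
\En_X(f,g)=\sum_{\{u,v\}}X_{uv}\,\langle f(u)-f(v),\,g(u)-g(v)\rangle ,
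\]
and call $\En_X(f)=\En_X(f,f)$ the \emph{energy} of $f$. If $f$ and $g$ are real-valued with disjoint supports, then
\begin{equation}\label{eq:disj}
-\En_X(f,g)=\sum_{(p,q)}X_{pq}\,f(p)\,g(q),
\end{equation}
where the sum is over ordered pairs. The input graph is always $H$, and $\En$ means $\En_H$. High probability means probability $1-1/\poly(n)$.

\paragraph{Sparsifiers.} $H$ is a \emph{$(1\pm\eps)$-spectral sparsifier} of $G$ if $(1-\eps)L_G\preceq L_H\preceq(1+\eps)L_G$, and a \emph{$(1\pm\eps)$-cut sparsifier} if $\cut_H(S)\in(1\pm\eps)\cut_G(S)$ for every $S$. It is convenient to measure errors relative to $H$. We say $X$ is \emph{$\alpha$-close} to $H$ if $-\alpha L_H\preceq L_X-L_H\preceq\alpha L_H$. This implies
\begin{equation}\label{eq:close}
|\En_X(f,g)-\En(f,g)|\le\alpha\sqrt{\En(f)\,\En(g)}\qquad\text{for all }f,g.
\end{equation}
If $H$ is a $(1\pm\eps)$-spectral sparsifier of $G$ and $\eps\le1/2$, then $G$ is $2\eps$-close to $H$.

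\paragraph{Standard tools.} We use the following three facts.

\begin{proposition}[\cite{Bar96}]\label{prop:pad}
For every pseudometric on $n$ points and every $\rho>0$, there is a random partition into parts of diameter at most $\rho$ that splits any given ball of radius $r$ with probability $O(r\ln n/\rho)$.
\end{proposition}

\begin{proposition}[\cite{Tro12}]\label{prop:bern}
Let $M_i$ be independent mean-zero symmetric $d\times d$ matrices with $\|M_i\|\le b$ and $\|\sum_i\mathbb E M_i^2\|\le v$. Then $\Pr[\|\sum_iM_i\|\ge a]\le2d\exp(-a^2/(2v+2ab/3))$.
\end{proposition}

\begin{proposition}[\cite{Dar64}]\label{prop:mode}
If a sum of $j$ independent Bernoulli variables has an integer mean, then it equals its mean with probability at least $1/(j+1)$.
\end{proposition}

\section{De-sparsifying Any Spectral Sparsifier: Proof of Result~\ref{res:alg}}

The following theorem formalizes Result~\ref{res:alg}.

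\begin{theorem}\label{thm:alg}
There is an absolute constant $C_0$ such that the following holds. Let $n\ge3$, $\delta\in(0,1)$, $k=\lceil C_0\ln n/\delta^2\rceil$ and $\eps\le k^{-13}$. Given a $(1\pm\eps)$-spectral sparsifier $H$ of a simple graph $G$ on $n$ vertices, and the number $m$ of edges of $G$, one can find with high probability, in time polynomial in the input size and $1/\delta$, a simple graph with $m$ edges that is a $(1\pm\delta)$-spectral sparsifier of $G$.
\end{theorem}

We take $C_0$, and hence $k$, sufficiently large, and set
\[
\eps=k^{-13},\qquad \rho=k^{-3},\qquad \lambda=\sqrt{32/k}.
\]
The graphs $G$ and $H$ have the same components, and we only use pairs within a component. Square roots and matrix exponentials are computed to polynomially many bits, and we suppress the resulting negligible errors.

Call a graph $Y$ with weights in $[0,1]$ \emph{feasible} if it is $3\eps$-close to $H$. Closeness to $H$ is a convex function of $Y$, so it can be minimized over a rational polytope to additive accuracy $\eps$~\cite{GLS88}. This gives a \emph{solver} that takes linear constraints and either fails or returns a feasible $Y$ satisfying them. It never fails if $G$ satisfies the constraints. By~\eqref{eq:close}, every feasible $Y$ obeys
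\begin{equation}\label{eq:YG}
|\En_Y(f,g)-\En_G(f,g)|\le5\eps\sqrt{\En(f)\,\En(g)}.
\end{equation}

\subsection{Locating the Long Edges}

Embed each vertex as $x_u=L_H^{\dagger/2}\one_u$ in the range of $L_H$, and let $b_e=x_u-x_v$ for $e=(u,v)$. Then $\sum_eH_eb_eb_e^\top=I$ and $\sum_{e\in G}b_eb_e^\top\preceq2I$. For the orthogonal projection $\Pi$ onto a subspace of dimension $j$, taking traces gives two facts:
\begin{align}
&\text{the function $u\mapsto\Pi x_u$ has energy $j$;}\label{eq:dim}\\
&\text{at most $kj$ edges $e$ of $G$ have $\|\Pi b_e\|\ge\lambda/4$.}\label{eq:few}
\end{align}
The \emph{length} of $e$ is $\|b_e\|$, the square root of its effective resistance in $H$. A pair is \emph{long} if its length is at least $\lambda$. The \emph{distance} between pairs $(u,v)$ and $(p,q)$ is $\max\{\|x_u-x_p\|,\|x_v-x_q\|\}$, minimized over the two orientations of $(p,q)$.

Let $e=(u,v)$ have length at least $\lambda/2$. Its \emph{rivals} are the edges of $G$ whose projection onto the line spanned by $b_e$ has norm at least $\lambda/4$. There are at most $k$ of them by~\eqref{eq:few}. Let $W_e$ be the span of $b_e$ and all vectors $x_p-x_u$, where $p$ is an endpoint of a rival. Then $\dim W_e\le3k$. This subspace appears only in the analysis, where it lets us measure distances near $e$ using few dimensions.

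\begin{claim}\label{clm:iso}
Let $\Pi$ project onto a subspace containing $W_e$. If an edge $(p,q)$ of $G$ has $\|\Pi(x_p-x_u)\|\le a$ and $\|\Pi(x_q-x_v)\|\le a$ for some $a\le2\rho$, then it is within distance $a$ of $e$.
\end{claim}
\begin{proof}
The projection of $b_{(p,q)}$ onto the line of $b_e$ has norm at least $\lambda/2-4\rho\ge\lambda/4$. So $(p,q)$ is a rival. Hence $x_p-x_u$ and $x_q-x_v$ lie in $W_e$ and are fixed by $\Pi$.
\end{proof}

Call $e$ \emph{admissible} if the solver succeeds under the constraint $Y_e=1$. Every edge of $G$ is admissible. For pairs that are not too short, the converse nearly holds.

\begin{lemma}\label{lem:adm}
Every admissible pair $e=(u,v)$ of length at least $\lambda/2$ is within distance $\rho$ of an edge of $G$.
\end{lemma}
\begin{proof}
Let $\Pi$ project onto $W_e$, let $f(p)=\max\{0,1-\|\Pi(x_p-x_u)\|/\rho\}$, and define $g$ likewise around $v$. The supports are disjoint, and both energies are at most $3k/\rho^2$ by~\eqref{eq:dim}. A feasible $Y$ with $Y_e=1$ has $-\En_Y(f,g)\ge1$ by~\eqref{eq:disj}. Since $15\eps k/\rho^2<1$, inequality~\eqref{eq:YG} gives $\En_G(f,g)\ne0$. So some edge of $G$ joins the two supports, and Claim~\ref{clm:iso} applies to it.
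\end{proof}

Among the admissible pairs of length at least $\lambda/2$, \emph{link} any two at distance at most $3\rho$. A \emph{block} is a connected component that contains a long pair. Denote the blocks by $B_t$, and let $G_t=G\cap B_t$ and $n_t=|G_t|$.

\begin{lemma}\label{lem:block}
Each block has diameter at most $5k\rho$, consists of pairs of length at least $0.9\lambda$, and satisfies $1\le n_t\le k$.
\end{lemma}
\begin{proof}
Let $e_0$ be a long pair in the block. Every edge of $G$ within distance $\lambda/4$ of $e_0$ is a rival of $e_0$. By Lemma~\ref{lem:adm}, the admissible pairs within distance $\lambda/5$ of $e_0$ are therefore covered by $k$ balls of radius $\rho$. Consider a path of links in this region. Jumping from the first to the last visit of each ball shows that its ends are within distance $k(2\rho+3\rho)$. Since $5k\rho+3\rho<\lambda/5$, no path starting at $e_0$ leaves the region.

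This proves the diameter bound and $n_t\le k$. All lengths are at least $\lambda-10k\rho\ge0.9\lambda$. Finally, the edge of $G$ that Lemma~\ref{lem:adm} finds near $e_0$ is linked to $e_0$.
\end{proof}

The diameter of a block is much smaller than the lengths of its pairs, so we can orient its pairs consistently. Then $\|b_e-b_{e'}\|\le10k\rho$ within each block.

\subsection{Rigidity of the Long Edges}

Let $Y$ be feasible and supported on admissible pairs, and let $F$ be a vector-valued function on the vertices. For $e=(u,v)$ write $\nabla_eF=F(u)-F(v)$, and within a block define $d_F(e,e')=\|\nabla_eF-\nabla_{e'}F\|$. For $A\subseteq G_t$, let $N_s(A)$ be the set of pairs of $B_t$ within $d_F$-distance $s$ of $A$. Call $B_t$ \emph{$s$-deficient} if
\[
Y(N_s(A))<|A|-\tfrac1{10}\qquad\text{for some }A\subseteq G_t .
\]

\begin{lemma}[Rigidity]\label{lem:rigid}
For every $s>0$, at most $\rho^2\En(F)/s^2$ blocks are $s$-deficient.
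\end{lemma}
\begin{proof}
Suppose that $J\ge1$ blocks are deficient. Choose a violating set $A_t$ in each, and let $T$ be their union, so $|T|\le kJ$. Let $\Pi$ project onto the sum of the spaces $W_e$ over $e\in T$. Define
\[
\Phi(u)=\bigl(\Pi x_u,\ (2\rho/s)F(u)\bigr),\qquad\text{so that}\qquad \En(\Phi)\le3k|T|+4\rho^2\En(F)/s^2 .
\]
Apply Proposition~\ref{prop:pad} to the distances $\|\Phi(u)-\Phi(v)\|$, with diameter $\rho$ and radius $r=k^{-5}$. Each ball is split with probability $O(\ln n/k^2)\le1/(100k)$. Fix a partition in which at most $|T|/(50k)$ edges of $T$ have an endpoint whose ball is split.

Call two parts \emph{adjacent} if an edge of $T$ joins them. No edge $e\in T$ lies inside a part, since $\Pi b_e=b_e$ has norm greater than $\rho$. We establish two properties of this adjacency graph.

\emph{It has an orientation with out-degrees at most $k$.} Take any $j$ parts, choose a vertex $u$ in each, and consider the span of the $j$ vectors $\Pi x_u$. For an edge $e\in T$ between two of these parts, $b_e$ is within $2\rho$ of this span, so its projection has norm at least $\lambda/4$. By~\eqref{eq:few} there are at most $kj$ such edges. Hall's theorem now gives the orientation.

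\emph{Every admissible pair joining adjacent parts lies in some $N_s(A_t)$.} Let $e'$ be such a pair, and let $e\in A_t$ join the same parts. The length of $e'$ is at least $0.9\lambda-2\rho\ge\lambda/2$. By Lemma~\ref{lem:adm}, it is within distance $\rho$ of an edge $e''$ of $G$. After projection by $\Pi$, the endpoints of $e''$ are within $2\rho$ of those of $e$. By Claim~\ref{clm:iso}, $e''$ is within distance $2\rho$ of $e$. So $e'$ is linked to $e$ and lies in $B_t$. Since $F$ varies by at most $s/2$ on each part, $d_F(e,e')\le s$.

For a part $U$, let $\varphi_U(p)$ be the minimum of $1$ and $1/r$ times the $\Phi$-distance from $p$ to the complement of $U$. Let $\psi_U=\sum_{U'\to U}\varphi_{U'}$, summing over the parts with an edge oriented toward $U$. Each $\varphi_U$ is supported on $U$ and is $(1/r)$-Lipschitz in $\Phi$. Across any pair of vertices, at most two of the functions $\varphi_U$ change. Hence
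\[
\sum_U\En(\varphi_U)\le\frac{2\En(\Phi)}{r^2},\qquad\sum_U\En(\psi_U)\le2k\sum_U\En(\varphi_U).
\]
By~\eqref{eq:disj}, the choice of the partition, and the second property,
\[
-\sum_U\En_G(\varphi_U,\psi_U)\ge|T|-\frac{|T|}{50k},\qquad
-\sum_U\En_Y(\varphi_U,\psi_U)\le\sum_tY(N_s(A_t))<|T|-\frac J{10}.
\]
By~\eqref{eq:YG} and Cauchy--Schwarz, the two left-hand sides differ by at most
\[
5\eps\sqrt{2k}\cdot\frac{2\En(\Phi)}{r^2}\le15k^{-5/2}\En(\Phi).
\]
For large $k$ we conclude that
\[
\frac J{10}<\frac J{50}+\frac{45J}{\sqrt k}+60k^{-5/2}\frac{\rho^2\En(F)}{s^2}\le\frac J{20}+\frac{\rho^2\En(F)}{20s^2}.\qedhere
\]
\end{proof}

Taking $F=0$ shows that every such $Y$ has $Y(B_t)\ge n_t-1/10$. Consequently \emph{we can compute $n_t$}: it is the least integer $j$ for which the solver finds a $Y$ supported on admissible pairs with $Y(B_t)=j$. With one more call, we fix for the rest of the section a feasible $Y$, supported on admissible pairs, with $Y(B_t)=n_t$ for all $t$.

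Let $s_t(F)$ be the least $s\ge0$ for which $B_t$ is not $s$-deficient. It equals $d_F(e,e')$ for some $e,e'\in B_t$. By Lemma~\ref{lem:rigid}, the $j$-th largest of the numbers $s_t(F)^2$ is at most $\rho^2\En(F)/j$. There are at most $n^2$ blocks, so
\begin{equation}\label{eq:strong}
\sum_ts_t(F)^2\le3\rho^2\ln n\cdot\En(F).
\end{equation}

\subsection{Choosing the Long Edges}

We cannot compare a candidate set of edges with the unknown set $G_t$. We compare it with $Y$ instead.

\begin{definition}
A \textbf{plan} for $B_t$ consists of disjoint groups $P_i\subseteq B_t$ and subsets $Z_i\subseteq P_i$ such that $\sum_i|Z_i|=n_t$ and $\sum_i\bigl|Y(P_i)-|Z_i|\bigr|\le1/5$. Its \textbf{chosen pairs} are those in $\bigcup_iZ_i$. Its \textbf{matrix} and its \textbf{cost} on $F$ are
\[
Q=\sum_i\sum_{z\in Z_i}\sum_{e\in P_i}Y_e(b_z-b_e)(b_z-b_e)^\top,\qquad
Q(F)=\sum_i\sum_{z\in Z_i}\sum_{e\in P_i}Y_e\,d_F(z,e)^2 .
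\]
\end{definition}

Every plan has $\|Q\|\le k^2(10k\rho)^2=100/k^2=:\beta$. For real-valued $f$ we have $Q(f)=y^\top Qy$, where $y=L_H^{1/2}f$ and $\|y\|^2=\En(f)$. The next two lemmas show that cheap plans are accurate, and that they can be found for any single function.

\begin{lemma}\label{lem:cert}
Fix a plan for $B_t$ and a real-valued $f$. Sort the values $\nabla_zf$ over the chosen pairs, and the values $\nabla_gf$ over $g\in G_t$. The two lists differ entrywise by at most $s_t(f)+\sqrt{10Q(f)}$.
\end{lemma}
\begin{proof}
Let $s=s_t(f)$ and $a=\sqrt{10Q(f)}$, and fix $\theta\in\R$. Since $B_t$ is not $s$-deficient,
\[
|\{g\in G_t:\nabla_gf\le\theta\}|\le Y(\{e\in B_t:\nabla_ef\le\theta+s\})+\tfrac1{10}.
\]
We split the pairs counted on the right into three kinds. Those outside all groups have weight at most $1/5$. Those in a group $P_i$ with $d_f(z,e)>a$ for some $z\in Z_i$ have weight at most $1/10$, by Markov's inequality. The rest lie in groups whose chosen pairs all satisfy $\nabla_zf\le\theta+s+a$. The weight of these groups exceeds their number of chosen pairs by at most $1/5$.

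The total slack is $3/5<1$. By integrality, at least as many chosen pairs have value at most $\theta+s+a$ as edges of $G_t$ have value at most $\theta$. Applying the same argument to $-f$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:plan}
Given $F$, one can find in polynomial time a plan for $B_t$ with $Q(F)\le64k^4s_t(F)^2$.
\end{lemma}
\begin{proof}
All distances in this proof are with respect to $d_F$. Try every distance $s$ between two pairs of $B_t$. Call a pair \emph{heavy} if the ball of radius $2s$ around it has $Y$-weight at least $1/2$. Join heavy pairs at distance at most $2s$, and let the groups be the resulting components. From each group $P_i$ choose as many pairs as the integer nearest to $Y(P_i)$. Return the cheapest valid plan found.

Consider $s=s_t(F)$. By max-flow min-cut, there is a flow of value at least $n_t-1/10$ from $G_t$ to $B_t$ in which each edge of $G_t$ sends at most $1$, each pair $e$ receives at most $Y_e$, and flow travels distance at most $s$. Each $g\in G_t$ sends at least $9/10$. So $g$ and all pairs receiving from it are heavy and lie in one group.

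At most $1/10$ of the weight $Y(B_t)=n_t$ is unused. Hence every heavy pair is within $2s$ of a receiving pair. Each group is therefore covered by at most $k$ balls of radius $3s$, and has diameter at most $8ks$. If $P_i$ contains $j_i$ edges of $G_t$, then $\sum_i|Y(P_i)-j_i|\le1/10+1/10$. So we choose exactly $j_i$ pairs from $P_i$, the plan is valid, and its cost is at most $k^2(8ks)^2$.
\end{proof}

\begin{lemma}\label{lem:search}
One can find in polynomial time a plan for each block such that their matrices satisfy $\|\sum_tQ_t\|\le20\beta\ln n$.
\end{lemma}
\begin{proof}
Start with arbitrary plans. Let $\theta=1/(4\beta)$, $S=\theta\sum_tQ_t$, $\Psi=\tr e^S$ and $D=e^S/\Psi$. If $\ln\Psi\le5\ln n$, we are done. Otherwise, apply Lemma~\ref{lem:plan} to $F(u)=D^{1/2}x_u$, which has energy $\tr D=1$. By~\eqref{eq:strong}, we obtain plans with
\[
\sum_t\langle D,Q_t'\rangle=\sum_tQ'_t(F)\le2\beta\ln n .
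\]
Replacing $Q_t$ by $Q'_t$ adds $\Delta=\theta(Q_t'-Q_t)$ to $S$. We have $\|\Delta\|\le1/4$ and $\Delta^2\preceq\frac\theta2(Q'_t+Q_t)$. By the Golden--Thompson inequality and $e^\Delta\preceq I+\Delta+\Delta^2$, the replacement multiplies $\Psi$ by at most $1+\kappa_t$, where
\[
\kappa_t=\theta\bigl\langle D,\tfrac32Q_t'-\tfrac12Q_t\bigr\rangle .
\]
The entropy of the eigenvalues of $D$ is at most $\ln n$, so $\langle D,S\rangle\ge\ln\Psi-\ln n$. Therefore
\[
\sum_t\kappa_t\le\tfrac34\ln n-\tfrac12(\ln\Psi-\ln n)<-1 .
\]
So some replacement multiplies $\Psi$ by at most $1-1/n^2$. Make it and repeat. Initially $\ln\Psi=O(n^2)$, so there are $O(n^4)$ iterations.
\end{proof}

\subsection{Concluding the Proof of Theorem~\ref{thm:alg}}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Let $Z^*$ be the set of all pairs chosen by the plans of Lemma~\ref{lem:search}, and let $G^*=\bigcup_tG_t$. Then $|Z^*|=|G^*|$. For real-valued $f$, the triangle inequality, Lemma~\ref{lem:cert} and~\eqref{eq:strong} give
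\[
\Bigl(\sqrt{\En_{Z^*}(f)}-\sqrt{\En_{G^*}(f)}\Bigr)^2\le2k\sum_t\bigl(s_t(f)^2+10Q_t(f)\bigr)=O\Bigl(\frac{\ln n}k\Bigr)\En(f)=O\Bigl(\frac{\delta^2}{C_0}\Bigr)\En(f).
\]
Since $\En_{G^*}(f)\le2\En(f)$, for large $C_0$ the graph $Z^*+(G\setminus G^*)$ is $(\delta/10)$-close to $H$.

Every edge of $G\setminus G^*$ lies outside the blocks and has length less than $\lambda$. By convex programming, we can therefore find weights $Y'_e\in[0,1]$ on such pairs, with total $m-|Z^*|$, for which $Z^*+Y'$ is $(\delta/5)$-close to $H$.

Add each pair $e$ to $Z^*$ independently with probability $Y'_e$. Apply Proposition~\ref{prop:bern} to the centered matrices $b_eb_e^\top$ of the sampled pairs, with $b=\lambda^2$ and $v=2\lambda^2$. The resulting simple graph is $(2\delta/5)$-close to $H$, except with probability $2n\exp(-\Omega(\delta^2k))\le n^{-10}$. By Proposition~\ref{prop:mode}, it has exactly $m$ edges with probability at least $1/n^2$. Draw $n^3$ samples and return one with $m$ edges. With high probability one exists, and it is a $(1\pm\delta)$-spectral sparsifier of $G$.
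\end{proof}

\section{Hardness for Spectral Sparsifiers: Proof of Result~\ref{res:spec}}

We prove the following gap version, which rules out multigraphs as well.

\begin{theorem}\label{thm:spec}
There is an absolute constant $\delta_0>0$ and a deterministic reduction with the following properties. Given a 3CNF formula of size $\ell$ and $\eps\in(0,1)$, it runs in time $(\ell/\eps)^{O(1/\eps^4)}$ and outputs a graph $H$ on $n$ vertices with $O(n)$ edges, each of weight $1/2$ or $1$.
\begin{enumerate}
\item If the formula is satisfiable, then $H$ is a $(1\pm\eps)$-spectral sparsifier of a simple graph of the same total weight.
\item If it is unsatisfiable, then no graph with nonnegative integer weights is $\delta_0$-close to $H$.
\end{enumerate}
\end{theorem}

To deduce Result~\ref{res:spec}, take $\delta=\delta_0/2$ and assume without loss of generality that $\eps\le\delta_0/4$. In the satisfiable case, any valid output is $\delta_0$-close to $H$. Closeness can be tested in polynomial time, so a de-sparsifier decides satisfiability. For constant $\eps$ the reduction is polynomial. For $\eps=(\log\ell)^{-b}$ it is quasi-polynomial and $\log n=O(\eps^{-4-1/b})$. Given $c<1/4$, a large constant $b$ thus ensures $\eps\le(\log n)^{-c}$.

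\subsection{Building the Network}

Let $\Gamma$ be a graph with $N$ edges, maximum degree at most $4$, and edge labels $a_e\in\{1,2,3\}$. A \emph{signing} assigns $\sigma_{ve}\in\{\pm1\}$ to each incident vertex--edge pair $(v,e)$. Its \emph{defects} are
\[
d_v=\sum_{e\ni v}a_e\sigma_{ve},\qquad d_e=\sum_{v\in e}a_e\sigma_{ve}.
\]
The next lemma is a reformulation of set splitting, proved in Appendix~\ref{app:sign}.

\begin{lemma}\label{lem:sign}
There is a constant $\gamma>0$ and a polynomial-time reduction from 3SAT to such graphs $\Gamma$ with the following gap. For a satisfiable formula, some signing has all defects zero. For an unsatisfiable formula, every signing has $\sum_vd_v^2+\sum_ed_e^2\ge\gamma N$.
\end{lemma}

Set $K=\lceil9/\eps^2\rceil$ and $R=\lceil K^2/\delta_0\rceil$. We recursively define \emph{cells}, which are networks with two terminals $s$ and $t$. The edges of weight one form the \emph{skeleton}. The skeleton of each cell will have effective resistance $1/N$ between its terminals.

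A cell of depth $0$ consists of $2N$ parallel paths of two edges. A cell of depth $j\ge1$ has the following parts.
\begin{itemize}
\item For each edge $e$ of $\Gamma$ there is a \emph{branch} from $s$ to $t$, passing through new vertices $x_e^-$ and then $x_e^+$. It consists of three \emph{segments} in series, with resistances
\[
\frac{K-a_e}{2K},\qquad\frac{a_e}K,\qquad\frac{K-a_e}{2K},
\]
which sum to $1$.
\item A segment of resistance $\tau$ consists of $2KR$ parallel \emph{chains}, each of resistance $2KR\tau$. This number is an integer and is at least $2R$. A chain consists, in series, of one edge, $(2KR\tau-2)N$ cells of depth $j-1$, and one more edge.
\item For each vertex $v$ of $\Gamma$ there is a \emph{port}, also called $v$. For every $e\ni v$, it is joined to both $x_e^-$ and $x_e^+$ by edges of weight $1/2$.
\end{itemize}
The graph $H$ is a single cell of depth $K^2$. It has $n=(NK)^{O(K^2)}$ vertices and $O(n)$ edges. Below, sums over $c$ range over the cells of positive depth, and $v$ and $e$ refer to the copy of $\Gamma$ in $c$.

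Given a signing in each such cell, let $G_\sigma$ be the simple graph consisting of the skeleton and the edges from $v$ to $x_e^{\sigma_{ve}}$. It has the same total weight as $H$.

\subsection{Energy Estimates}

For a real-valued $F$, let $\Delta_c(F)=F(t)-F(s)$ be the drop across cell $c$, and write $\Delta(F)$ for the drop across $H$. Define
\[
g_c(F)=\frac{\Delta_c(F)}{2K},\qquad y_e(F)=\frac{F(x_e^+)+F(x_e^-)}2,\qquad z_e(F)=\frac{F(x_e^+)-F(x_e^-)}2 .
\]
Split $\En(F)=\mathcal A(F)+\mathcal P(F)$ into the skeleton energy and the port energy. Expanding squares gives
\begin{align}
\mathcal P(F)&=\sum_c\sum_{(v,e)}\bigl[(F(v)-y_e(F))^2+z_e(F)^2\bigr],\label{eq:port}\\
\En_{G_\sigma}(F,F')-\En(F,F')&=-\sum_c\sum_{(v,e)}\sigma_{ve}\bigl[z_e(F)(F'(v)-y_e(F'))+z_e(F')(F(v)-y_e(F))\bigr].\label{eq:diff}
\end{align}

A segment with resistance $\tau_i$ and drop $D_i$ has skeleton energy at least $D_i^2/\tau_i$. The three segments of a branch of $c$ satisfy
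\[
\sum_i\frac{D_i^2}{\tau_i}=\Delta_c^2+\sum_i\frac{(D_i-\tau_i\Delta_c)^2}{\tau_i},
\]
since $\sum_i\tau_i=1$ and $\sum_iD_i=\Delta_c$. Induction on the depth, replacing each subcell by a resistor of resistance $1/N$, now gives
\begin{equation}\label{eq:decomp}
\mathcal A(F)\ge N\Delta(F)^2+\sum_c\ \sum_{\text{segments $i$ of }c}\frac{(D_i-\tau_i\Delta_c(F))^2}{\tau_i}.
\end{equation}
Equality holds if the values of $F$ along every chain are linear in resistance, and $F$ equals the mean of the terminals at the middle vertices of every depth-$0$ cell.

We specify test functions of this kind by their values on the terminals of $H$ and by \emph{offsets} $\alpha_{c,e}$ and $\alpha_{c,v}$. Working from the top down, if the terminals of $c$ have mean value $\mu_c$, we set
\[
F(x_e^\pm)=\mu_c\pm a_eg_c(F)+\alpha_{c,e},\qquad F(v)=\mu_c+\alpha_{c,v},
\]
and interpolate as just described.

\begin{claim}\label{clm:energy}
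Such a function has $\En(F)=O\bigl(N\Delta(F)^2+\sum\alpha_{c,e}^2+\sum\alpha_{c,v}^2\bigr)$, with an absolute implied constant.
\end{claim}
\begin{proof}
In~\eqref{eq:decomp}, the middle segments contribute zero. Each outer segment has $\tau\ge1/3$ and contributes at most $3\alpha_{c,e}^2$. This bounds $\mathcal A(F)$. In~\eqref{eq:port}, the first terms equal $(\alpha_{c,v}-\alpha_{c,e})^2$, and $\Gamma$ has bounded degree. The second terms sum to at most $\frac9{2K^2}\sum_cN\Delta_c(F)^2$. Cells of one depth are edge-disjoint, so each of the $K^2$ depths contributes at most $\mathcal A(F)$ to $\sum_cN\Delta_c(F)^2$.
\end{proof}

\subsection{Concluding the Proof of Theorem~\ref{thm:spec}}

\begin{proof}[Proof of part 1]
Use a signing with zero defects in every cell. For any $F$ and any cell,
\[
\sum_{(v,e)}\sigma_{ve}a_e(F(v)-y_e(F))=\sum_vd_vF(v)-\sum_ed_ey_e(F)=0 .
\]
So in~\eqref{eq:diff} with $F'=F$, we may replace $z_e(F)$ by $z_e(F)-a_eg_c(F)$. The middle segments in~\eqref{eq:decomp} give $\sum_c\sum_e(z_e(F)-a_eg_c(F))^2\le\mathcal A(F)/K$. By Cauchy--Schwarz and~\eqref{eq:port},
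\[
|\En_{G_\sigma}(F)-\En(F)|\le2\sqrt{2\mathcal A(F)\mathcal P(F)/K}\le\sqrt{2/K}\,\En(F)\le\tfrac\eps2\,\En(F).
\]
Hence $H$ is a $(1\pm\eps)$-spectral sparsifier of $G_\sigma$.
\end{proof}

\begin{proof}[Proof of part 2]
Suppose that $Z$ has nonnegative integer weights and is $\delta_0$-close to $H$. All implied constants below are absolute, and $\delta_0$ is sufficiently small.

\emph{Step 1: $Z$ contains a signing in each cell.} Let $v$ be a port of $c$, so $\En(\one_v)\le4$. Let $I$ be the set of all vertices in some chain of $c$, including nested ports but excluding the two ends of the chain. Then $\En(\one_I)=2$, and $H$ has no edge from $v$ to $I$. By~\eqref{eq:disj} and~\eqref{eq:close}, the weight of $Z$ from $v$ to $I$ is at most $\sqrt8\,\delta_0<1$, and so it is zero.

For $e\ni v$, let $\chi$ vanish on the terminals of $H$ and have the single nonzero offset $\alpha_{c,e}=1$. It equals $1$ at $x_e^\pm$, is otherwise supported inside the chains of branch $e$, and has energy $O(1)$. Thus $-\En(\one_v,\chi)=1$, while $-\En_Z(\one_v,\chi)$ is the weight of $Z$ from $v$ to $\{x_e^-,x_e^+\}$. By~\eqref{eq:close} and integrality, this weight is exactly $1$.

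These edges define a signing in each cell. Write $Z=G_\sigma+Z^+-Z^-$, where $Z^-$ consists of the skeleton edges absent from $Z$, and $0\le Z^+\le Z$.

\emph{Step 2: the other changes have little energy on one test function.} Let $f$ have drop $1$ across $H$ and zero offsets, and write $g_c=g_c(f)$. Then $\mathcal A(f)=N$ and $\En(f)=O(N)$. The two end edges of a chain carry at most a $1/R$ fraction of its skeleton energy. So the cells of each depth, including depth $0$, carry at least $(1-1/R)^{K^2}N\ge(1-\delta_0)N$. Each cell carries exactly $N\Delta_c(f)^2$, and summing over the $K^2$ positive depths gives
\begin{equation}\label{eq:gsum}
\tfrac18\le\sum_cg_c^2\le\tfrac14 .
\end{equation}

Consider a terminal $s$ of a depth-$0$ cell, and let $W$ be the set of middle vertices of that cell not adjacent to $s$ in $Z$. We have $\En(\one_s)\le4N$ and $\En(\one_W)=2|W|$. So~\eqref{eq:close} gives $|W|\le\delta_0\sqrt{8N|W|}$, that is, $|W|\le8\delta_0^2N$. Hence $Z$ misses at most a $4\delta_0^2$ fraction of the edges of each depth-$0$ cell. All edges of such a cell have the same energy under $f$. It follows that $\En_{Z^-}(f)\le(\delta_0+4\delta_0^2)N$.

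Since $f(v)=y_e(f)$ for all $(v,e)$, identity~\eqref{eq:diff} gives $\En_{G_\sigma}(f)=\En(f)$. Therefore
\[
\En_{Z^+}(f)=\En_Z(f)-\En(f)+\En_{Z^-}(f)=O(\delta_0N).
\]

\emph{Step 3: the defects accumulate.} Let $h$ vanish on the terminals of $H$ and have offsets $\alpha_{c,e}=g_cd_e$ and $\alpha_{c,v}=-g_cd_v$, using the defects of the signing in $c$. Defects are at most $6$ in absolute value, so $\En(h)=O(N)$ by Claim~\ref{clm:energy} and~\eqref{eq:gsum}. We have $z_e(f)=a_eg_c$ and $h(v)-y_e(h)=-g_c(d_v+d_e)$. By~\eqref{eq:diff}, Lemma~\ref{lem:sign} and~\eqref{eq:gsum},
\[
\En_{G_\sigma}(f,h)-\En(f,h)=\sum_cg_c^2\Bigl(\sum_vd_v^2+\sum_ed_e^2\Bigr)\ge\frac{\gamma N}8 .
\]
On the other hand, $\En_{Z^-}(h)\le\En(h)$ and $\En_{Z^+}(h)\le\En_Z(h)\le2\En(h)$. By Step~2 and Cauchy--Schwarz, $|\En_Z(f,h)-\En_{G_\sigma}(f,h)|=O(\sqrt{\delta_0}\,N)$. By~\eqref{eq:close}, $|\En_Z(f,h)-\En(f,h)|=O(\delta_0N)$. Together these give $\gamma=O(\sqrt{\delta_0})$, a contradiction for small $\delta_0$.
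\end{proof}

\section{Hardness for Cut Sparsifiers: Proof of Result~\ref{res:cut}}

\begin{theorem}\label{thm:cut}
Fix $\eps\in(0,1)$ and $C\ge1$. Suppose a randomized polynomial-time algorithm, given a $(1\pm\eps)$-cut sparsifier of a simple graph $G$ and the number of edges of $G$, outputs with high probability a simple graph $Z$ with
\[
\cut_G(T)/C\le\cut_Z(T)\le C\cut_G(T)\qquad\text{for all }T .
\]
Then SAT on formulas of size $\ell$ has a randomized algorithm with one-sided error and running time $2^{O(\log^2\ell)}$. It suffices that the algorithm work when $G$ has minimum cut at least $\sqrt n$ and the input is a reweighted subgraph of $G$ with $O(n/\eps^2)$ edges.
\end{theorem}

We rely on the following hardness result.

\begin{proposition}[{\cite[Theorem 1.1]{Ope26}}]\label{prop:sc}
For every fixed $\Lambda>1$, a polynomial-time reduction maps a 3CNF formula to a graph $X$ with nonnegative rational weights and a threshold $a>0$, with the following gap. The minimum of $\cut_X(S)/(|S||\overline S|)$ over nontrivial cuts is at most $a$ if the formula is satisfiable, and exceeds $\Lambda a$ otherwise.
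\end{proposition}

Call a graph $X$ on $[N]$ \emph{expanding} if $\cut_X(S)\ge|S|$ whenever $|S|\le N/2$. Call it \emph{$\eta$-sparse} if some nonempty $S$ with $|S|\le N/2$ has $\cut_X(S)\le\eta|S|$. Appendix~\ref{app:norm} derives the following normal form.

\begin{lemma}\label{lem:norm}
For every fixed $\eta>0$ there is a polynomial $p$ and a $\poly(N)$-time reduction that maps a 3CNF formula of size at most $\ell$ and any $N\ge p(\ell)$ to a graph on $[N]$ with weights at most $N$. This graph is $\eta$-sparse if the formula is satisfiable, and expanding otherwise.
\end{lemma}

Set $\xi=\eps/3$ and $\eta=\xi/(100C^2)$. Let $N\ge100C^2$ and $r=2\lceil64\ln(2CN)\rceil$. In the next two subsections, $X_1,\dots,X_r$ are graphs on $[N]$ with weights at most $N$. One of them, $X_{i^*}$, is $\eta$-sparse, and the others are expanding. The index $i^*$ is unknown.

\subsection{Building the Sparsifier}

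Let $w=N^{r-1}$ and $M=\lceil2N^r/\xi\rceil+1$. At each \emph{location} $x\in[N]^r$, place a clique $V_x$ on $M$ vertices and one further vertex $h_x$, the \emph{hub}. If $x$ and $y$ differ only in coordinate $i$, join $V_x$ to $V_y$ by a simple regular bipartite graph of degree
\[
d_{xy}=1+\lfloor2wX_i(x_i,y_i)/\xi\rfloor\le M .
\]
All these edges belong to both $H$ and $G$. The two graphs differ only at the hubs.
\begin{itemize}
\item In $H$, the hub $h_x$ is joined to every vertex of $V_x$ with weight $w$.
\item In $G$, it is joined with weight $1$ to every vertex of each of the $w$ cliques $V_y$ with $y_{i^*}=x_{i^*}$.
\end{itemize}
The graph $H$ can be built without knowing $i^*$. It is a reweighted subgraph of the simple graph $G$, with the same total weight. Every nontrivial cut of $G$ splits a clique, separates two adjacent cliques, or separates a hub from its own clique. So it has at least $M-1\ge\sqrt n$ edges, where $n=N^r(M+1)$.

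\begin{lemma}\label{lem:cutspars}
$H$ is a $(1\pm\xi)$-cut sparsifier of $G$.
\end{lemma}
\begin{proof}
Fix a vertex set $T$, and let $q(x)=|T\cap V_x|/M$. Let $E_i$ be the operator that averages over coordinate $i$, and let $\bar q=(\prod_{i\ne i^*}E_i)q$. The edges at $h_x$ contribute $wM|\one_T(h_x)-q(x)|$ to the cut in $H$, and $wM|\one_T(h_x)-\bar q(x)|$ in $G$. Since each $E_i$ is an $\ell_1$-contraction,
\[
|\cut_H(T)-\cut_G(T)|\le wM\|q-\bar q\|_1\le wM\sum_{i\ne i^*}\|q-E_iq\|_1 .
\]
An expanding $X$ satisfies $\cut_X(S)\ge|S||\overline S|/N$ for all $S$. Integrating over threshold sets shows that every $\phi\in\R^N$ with mean $\bar\phi$ has
\[
\sum_u|\phi_u-\bar\phi|\le\frac2N\sum_{u<v}|\phi_u-\phi_v|\le2\sum_{u<v}X(u,v)|\phi_u-\phi_v| .
\]
Apply this on every line in every direction $i\ne i^*$. The error is then at most $\xi\sum_{\{x,y\}}d_{xy}M|q(x)-q(y)|$, summed over adjacent locations. The regular bipartite graph between $V_x$ and $V_y$ has at least $d_{xy}M|q(x)-q(y)|$ edges in the cut. So the error is at most $\xi\cut_G(T)$.
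\end{proof}

Finally, replace $H$ by a reweighted subgraph with $O(n/\xi^2)$ edges that is a $(1\pm\xi)$-sparsifier of it~\cite{BSS12}. The result is a $(1\pm\eps)$-cut sparsifier of $G$.

\subsection{Decoding the Output}

\begin{lemma}\label{lem:list}
Given $X_1,\dots,X_r$ and any $Z$ as in Theorem~\ref{thm:cut}, one can find in time $\poly(n)$ either a cut proving that some $X_i$ is not expanding, or a list of at most $r/2$ indices that contains $i^*$.
\end{lemma}
\begin{proof}
Each hub has degree at least $wM/C$ in $Z$. Let $\mu_x$ be the distribution of the location of a uniformly random $Z$-neighbor of $h_x$. Since $Z$ is simple, every location has probability at most $C(M+1)/(wM)\le2CN/N^r$. So the relative entropy of $\mu_x$ with respect to the uniform distribution is at most $\ln(2CN)$.

Say that $x$ is \emph{stuck} in coordinate $i$ if the $i$-th marginal of $\mu_x$ is at total variation distance at least $1/4$ from uniform. By subadditivity of entropy and Pinsker's inequality, $x$ is stuck in at most $8\ln(2CN)$ coordinates. Let $U_i$ be the set of $u\in[N]$ such that at least half of the $w$ locations with $x_i=u$ are stuck in $i$. Double counting gives $\sum_i|U_i|\le16N\ln(2CN)$. Hence at most $r/2$ indices have $|U_i|>N/4$. These form our list.

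For every other index $i$, use a minimum cut computation to minimize
\begin{equation}\label{eq:improve}
\cut_{X_i}(S)-|S\cap U_i|+|S\setminus U_i|
\end{equation}
over $S\subseteq[N]$. If some $S$ makes this negative, then $|S|<2|U_i|\le N/2$ and $\cut_{X_i}(S)<|S|$. This proves that $X_i$ is not expanding, and we return $S$. It remains to show that~\eqref{eq:improve} takes a negative value for $i=i^*$.

Let $S$ witness that $X_{i^*}$ is $\eta$-sparse. Let $T$ consist of all vertices, including hubs, at locations with $x_{i^*}\in S$. In $G$, only the bipartite graphs in direction $i^*$ cross this cut. Since $w\ge N^2\ge N\xi/\eta$,
\[
\cut_G(T)\le wM\bigl(N|S|+2w\eta|S|/\xi\bigr)\le3w^2M\eta|S|/\xi .
\]
If $x_{i^*}\in S$ and $x$ is not stuck in $i^*$, then at least a quarter of the $Z$-neighbors of $h_x$ lie outside $T$. Each $u\in S\setminus U_{i^*}$ accounts for at least $w/2$ such hubs. Therefore
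\[
|S\setminus U_{i^*}|\cdot\frac w2\cdot\frac{wM}{4C}\le\cut_Z(T)\le\frac{3Cw^2M\eta|S|}\xi ,
\]
which gives $|S\setminus U_{i^*}|\le|S|/4$. So~\eqref{eq:improve} is at most $\eta|S|-|S|/2<0$.
\end{proof}

\subsection{Concluding the Proof of Theorem~\ref{thm:cut}}

\begin{proof}[Proof of Theorem~\ref{thm:cut}]
By the Valiant--Vazirani reduction~\cite{VV86}, it suffices to accept formulas with exactly one satisfying assignment with high probability, while never accepting unsatisfiable ones. Choose $N=\poly(\ell)$ large enough to apply Lemma~\ref{lem:norm} to every restriction of the input formula.

Maintain a list of at most $r/2$ assignments to the first $j$ variables, starting with the empty assignment. Extend each in both ways, and pad the restricted formulas with unsatisfiable ones to obtain $r$ formulas. Map them to $X_1,\dots,X_r$, build the sparsifier, run the de-sparsifier, and apply Lemma~\ref{lem:list}. If we obtain a cut proving that some $X_i$ is not expanding, accept. Otherwise keep the listed assignments and continue. Reject if any step exceeds its time or list bound. After the last variable, accept if a listed assignment satisfies the formula.

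We accept only satisfiable formulas. Suppose there is a unique satisfying assignment and its prefix is on the list. Then exactly one of the $r$ formulas is satisfiable, so with high probability we accept or keep the longer prefix. There are $\poly(\ell)$ rounds, each taking time $\poly(n)=N^{O(r)}=2^{O(\log^2\ell)}$.
\end{proof}

\appendix
\section{Omitted Proofs}

\subsection{Proof of Lemma~\ref{lem:sign}}\label{app:sign}

An instance of 2-2 set splitting is a family of four-element sets of $\pm1$ variables. An assignment \emph{splits} a set if its four values sum to zero.

\begin{proposition}[{\cite[Lemma 3.2]{SZ22}, based on~\cite{Gur04}}]
There is a constant $\gamma_0>0$ such that, for instances in which each variable lies in at most three sets, it is NP-hard to distinguish whether some assignment splits every set or every assignment leaves at least a $\gamma_0$ fraction unsplit.
\end{proposition}

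Take an instance with $j$ sets and discard unused variables. Let $\Gamma$ consist of two copies of the variable--set incidence graph, with all labels equal to $1$. Join the two copies of each variable by a \emph{bridge}, labeled by the number of occurrences of that variable. The maximum degree is at most $4$, and $N\le12j$.

Suppose an assignment $\zeta$ splits every set. In the first copy, give each incidence edge of variable $i$ the sign $\zeta_i$ at its set end and $-\zeta_i$ at its variable end. Give the bridge the sign $\zeta_i$ at this copy of $i$. Use the opposite signs in the second copy. All defects vanish.

Conversely, given any signing, let $\zeta_i$ be the sign of the bridge at the first copy of $i$. If this vertex has zero defect, then all its incidence edges have sign $-\zeta_i$ there. If such an edge also has zero defect, then it has sign $\zeta_i$ at its set end. So every set left unsplit by $\zeta$ has a nonzero defect at its own vertex, at one of its edges, or at one of its variables. Each defect is charged by at most three sets. In the negative case there are thus at least $\gamma_0j/3\ge\gamma_0N/36$ nonzero defects, and each is an integer. \qed

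\subsection{Proof of Lemma~\ref{lem:norm}}\label{app:norm}

Apply Proposition~\ref{prop:sc} with $\Lambda=4/\eta$, where we may assume $\eta<1$, and let the resulting graph have $N_0$ vertices. Multiply its weights by $2/(\Lambda aN_0)$. For $|S|\le N_0/2$ we have $N_0|S|/2\le|S||\overline S|\le N_0|S|$. So the graph is now $(\eta/2)$-sparse in the satisfiable case and expanding otherwise.

For $N\ge N_0$, let $j=\lfloor N/N_0\rfloor$. Replace each vertex by a cluster of between $j$ and $2j$ vertices, with $N$ vertices in total, and join all pairs within a cluster by edges of weight $N$. Place each old edge between representatives of its two clusters, multiplying its weight by $2j$.

A cut that splits a cluster has value at least $N$. For any other cut, the value has been multiplied by $2j$, and the size of the smaller side by a factor between $j$ and $2j$. Hence the new graph is $\eta$-sparse or expanding, respectively. Truncating all weights at $N$ preserves both properties. \qed

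\end{document}
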